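# The Limits of Counting in Diagonal State Space Models: Suffixes of the Dyck Language

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) can keep unbounded counters, and so can check that every closing bracket in a string was opened. We study the mirror-image check, that every opening bracket is later closed. It needs only a counter with a floor at zero, which is one recurrent ReLU unit. We consider SSMs with real diagonal gates whose layers exchange finite-precision outputs. We prove that no such SSM, of any depth or width, performs this check at all input lengths in either of two settings. The first has infinite-precision states, arbitrary real gates and activations such as ReLU, GLU or SwiGLU. The second has rounded states, gates in $[-1,1]$ and arbitrary activations. In the first setting we also determine the cost of nesting depth $n$: with $L\ge2$ layers and precision allowed to depend on $n$, the optimal width is $\Theta(n^{1/(L-1)})$. Combining rounding with a gate above 1 removes the obstacle.

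## 1 Introduction

Sarrof, Veitsman and Hahn (2024) studied SSMs such as Mamba through three data structures: finite automata, counters and bounded stacks. For automata they gave an exact boundary, the star-free languages. For counters their results are all positive. SSMs model Dyck-1, $a^nb^nc^n$ and several related languages, much as LSTMs do. This leaves open how far the counting ability of SSMs extends.

We show that it can fail as soon as the beginning of a Dyck-1 string is cut off, as happens when a context window starts in the middle of a document. Unmatched closing brackets must then be ignored, so the counter has to stay at zero when it is decremented there.

The familiar obstacles do not apply to this task. It lies in $\mathrm{TC}^0$, needs only logarithmic memory and involves no modular counting. Its bounded-depth versions are star-free, and a two-layer SSM recognizes its mirror image. The obstacle we find is that many shallow excursions of a counter can be made to look like one deep excursion, in every layer at once.

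All our results concern real diagonal gates and finite-precision layer outputs. We prove that the task is impossible with exact states and standard activations, and also with rounded states and gates in $[-1,1]$ (Theorem 1). The cause is an inability to keep a running maximum (Theorems 4 and 5). For exact states, we obtain a tight trade-off between depth and width whose lower bound does not involve the precision (Theorem 6).

## 2 Background

### 2.1 State Space Models

**SSM Layers.** Following Sarrof et al., a layer of width $d$ computes

$$h_t=A(x_t)\circ h_{t-1}+B(x_t),\qquad z_t=\phi(h_t,x_t),$$

where $h_t\in\mathbb R^d$ and $\circ$ is the entrywise product. We call the coordinates of $h_t$ *units*. The gate $A$ and increment $B$ are arbitrary real-valued maps. The first layer reads token embeddings, and each later layer reads the outputs of the one below. An arbitrary function decodes the top output.

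**Finite Precision.** In that model, $\phi$ includes a normalization, and numbers have $p$ fractional bits and unboundedly many integer bits. Hence *each layer's output takes finitely many values*. We assume this throughout. There are two natural ways to treat the states, and we cover both.

- An **exact** SSM computes its states in real arithmetic, as in the PARITY lower bound of Sarrof et al. We require $\phi$ to be *tame*: each set $\{h:\phi(h,x)=z\}$ is *definable*, meaning described by a first-order formula over the reals with $+,\cdot,<,\exp$ and real constants. This covers any network of linear maps, ReLU, sigmoid, GLU, SwiGLU and RMSNorm that has bounded output and is rounded at the end.
- A **rounded** SSM has $h_0$ and all increments on the grid $\delta\mathbb Z^d$, where $\delta=2^{-p}$. After each update, a fixed rule moves each off-grid entry to an adjacent grid point. Here $\phi$ may be any finite-valued function.

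An SSM is **stable** if all gates lie in $[-1,1]$, as they do in Mamba, Griffin and GLA.

### 2.2 Dyck Suffixes

Write $a$ for an opening bracket and $b$ for a closing one. The *height* $S_t$ is the number of $a$'s minus the number of $b$'s among the first $t$ symbols. Let $\mathrm{Suff}$ be the set of suffixes of Dyck-1 words. The number of unclosed brackets is $c_t=S_t-\min_{0\le i\le t}S_i$. It obeys

$$c_t=\max(c_{t-1}\pm1,\;0),$$

with $+$ on $a$ and $-$ on $b$. A word belongs to $\mathrm{Suff}$ exactly when this counter ends at zero.

Let $\mathrm{Suff}_n$ be the set of suffixes of Dyck-1 words of nesting depth at most $n$. Its valid prefixes are the words with $\max_iS_i-\min_iS_i\le n$.

### 2.3 Prediction and Recognition

A model *recognizes* a language if it decides membership. It *predictively models* the language if, after each valid prefix, it outputs the set of symbols that may follow, including the end marker EOS. One model must work at all lengths.

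Our lower bounds use only a consequence of either ability: after each valid prefix, the output determines whether that prefix is in the language. We then say that the model **solves** the language.

This also covers recognizers that answer only after reading EOS. Let each layer additionally report, and pass upward, what it would output next on each of its finitely many inputs. The states do not change, and $\phi$ remains finite-valued and, in the exact case, tame. A start marker is absorbed into the initial state.

## 3 Theoretical Results

### 3.1 Difficulty of Counting with a Floor

**Theorem 1.** *No exact SSM and no stable rounded SSM solves $\mathrm{Suff}$.*

We derive this in Section 3.2. Negative gates, which make PARITY expressible (Grazzi et al., 2025), do not help. In the rounded case, neither do periodic activations.

**Corollary 2.** *For exact SSMs, and for stable rounded SSMs, the class of recognized languages is not closed under reversal, taking suffixes, or concatenation.*

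*Proof.* One layer can compute the sign of $S_t$, and a second can record whether a given sign has occurred, using gates in $\{0,1\}$. This recognizes Dyck-1, the set $\mathrm{Pref}$ of its prefixes, and $a\cdot\mathrm{Pref}$. Now $\mathrm{Suff}$ is the suffix closure of Dyck-1. It is also the reversal of $\mathrm{Pref}$ with the letters exchanged, and the complement of $\{a,b\}^*\cdot a\cdot\mathrm{Pref}$. ∎

Stability cannot be dropped from the rounded case.

**Proposition 3.** *Under truncation or rounding to nearest, a one-layer rounded SSM of width 2 with gates in $\{1/4,1,4\}$ predictively models $\mathrm{Suff}$.*

*Proof.* Start one unit at 0. Update it by $h\mapsto4h+\delta$ on $a$ and by $h\mapsto h/4$ on $b$. By induction, its rounded value is $\delta(4^{c_t}-1)/3$. Keep the other unit at $\delta$. After RMSNorm, the first entry is 0 if $c_t=0$ and at least 1 otherwise. Both brackets may always follow, and EOS may follow exactly when $c_t=0$. ∎

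### 3.2 The Obstacle Is a Running Maximum

Encode the numbers $1,\dots,N$ by fixed nonempty words $w_1,\dots,w_N$, and feed a sequence of these words to an SSM. An entry is a *record* if it is at least as large as all earlier entries. The SSM *detects records* if its outputs during each word determine whether that entry is a record.

**Theorem 4.** *If an exact SSM with layer widths $d_1,\dots,d_L$ detects records among $N$ numbers, then*

$$N\le\prod_{l=1}^L(5d_l+1).$$

The proof is in Appendix A. Intuitively, the numbers $1,\dots,k$ move the first layer's state in some space of directions. This space can grow only $O(d_1)$ times as $k$ increases, so it is constant on a long interval $[k,m]$. We build a prefix and a padding word from numbers at most $k$. With these in place, the layer's response to any number in $[k,m]$ no longer depends on the past. The padding does not change which of these numbers are records, so the layer can be removed.

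With rounded states the information is lost altogether.

**Theorem 5.** *For every stable rounded SSM and every infinite sequence of words $w_1,w_2,\dots$, there are two concatenations of these words that have different largest indices but lead to the same state in every layer.*

The proof is in Appendix B.

*Proof of Theorem 1.* The word $w_j=b^ja^j$ acts on the counter as $c\mapsto\max(c,j)$. At its last $b$, the counter is zero exactly when $j$ is a record. An exact SSM solving $\mathrm{Suff}$ would therefore violate Theorem 4 for large $N$. In the rounded case, take the two words from Theorem 5, with largest indices $m<m'$. Appending $b^m$ puts only the first in $\mathrm{Suff}$, yet the outputs agree. ∎

### 3.3 Optimal Width for Bounded Nesting

Sarrof et al. model Dyck-1 at nesting depth $n$ with two layers of width $O(n)$. If $p$ may grow like $\log n$, width 2 is already enough for that language, since one only has to read off $S_t$. For its suffixes, two exact layers need linear width at every precision.

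**Theorem 6.** *Let $n,L\ge2$.*

*(a) If an exact SSM with $L$ layers of width at most $d$ solves $\mathrm{Suff}_n$, then $n\le 2(5d+1)^{L-1}+8d+1$.*

*(b) An SSM with $L$ layers, width $2\lceil(n+1)^{1/(L-1)}\rceil+4$, gates in $\{0,\frac12,1\}$ and $p=O(\log n)$ predictively models $\mathrm{Suff}_n$, with either exact or rounded states.*

*Hence the least width of an exact $L$-layer SSM that predictively models $\mathrm{Suff}_n$ is $\Theta(n^{1/(L-1)})$, with absolute constants.*

The proof is in Appendix C. In the construction, the first layer computes the height, and each later layer finds one more digit of its running minimum and maximum. For the lower bound, we remove the first layer at almost no cost by padding with upward excursions, and then apply Theorem 4.

## 4 Discussion

**Related Work.** The closest positive results are the counter constructions of Sarrof et al. and their extension to temporal logic with backward counting by Alsmann et al. (2026). Many lower bounds rest on periodicity or group structure (Sarrof et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026). Nowak et al. (2026) show that such results depend on the arithmetic. Circuit arguments separate linear from nonlinear recurrences under complexity conjectures (Merrill et al., 2024, 2026), but cannot exclude a task in $\mathrm{TC}^0$. Zubić et al. (2026a) bound $d^2p$ by communication complexity, a bound that weakens as precision grows. Zubić et al. (2026b) obtain a dimension bound for implementing an automaton's transitions exactly, whereas we constrain only the outputs.

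Our method extends the layer-by-layer stabilization in the PARITY proof of Sarrof et al. from constant inputs to inputs that still carry information. Yang et al. (2025) similarly remove layers of a counting logic by restricting the input. O-minimality was applied to neural networks by Macintyre and Sontag (1993). Feng and Käenmäki (2018) study self-affine sets inside analytic curves and algebraic surfaces, a question close to Lemma 8(a). Proposition 3 adapts the base-4 encodings of Siegelmann and Sontag (1995).

**Take-Aways.** *First*, in our two settings, SSM counters are weaker than the ReLU counters of Weiss et al. (2018): an SSM can test a counter for zero, but further layers cannot substitute for feeding that test back into the counter. *Second*, more precision does not replace width, even when one exact unit can store the entire input. *Third*, parallelism is not the cause. The maps $c\mapsto\max(c+u,v)$ are closed under composition, so units of this form would solve the task and still admit a parallel scan.

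**Limitations.** We do not treat complex or nondiagonal gates, or layer outputs whose precision grows with the input length. The tight width bound is proved only for exact states. The results concern worst-case correctness at all lengths. We give no bound on the length at which errors first appear, and we report no experiments.

## 5 Conclusion

For exact SSMs and stable rounded SSMs, the known positive results on counting do not extend to a single counter with a floor. For exact SSMs, a floor at nesting depth $n$ costs width $\Theta(n^{1/(L-1)})$. Whether nondiagonal linear recurrences share this obstacle remains open.

## A Records with Exact States

We describe a layer by a finite alphabet $Y$, an initial state $h_0$, maps $f_\sigma(h)=\alpha_\sigma\circ h+\beta_\sigma$, and finite-valued definable functions $o_\sigma$. Reading $\sigma$ in state $h$ emits $o_\sigma(h)$. For a word $w$, the map $f_w$ applies the letters in reading order.

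This description is closed under substitution. If we treat finitely many nonempty words as letters, a stack of layers becomes a stack with the same widths, whose output letters are words of old outputs.

### A.1 Definable Sets and Self-Affine Sets

Call a subset of an affine space *thin* if it is definable and has empty interior.

**Fact 7** (Wilkie, 1996; van den Dries, 1998, 2005; Lion and Speissegger, 2004).

1. Every definable set is a finite disjoint union of connected definable $C^1$ submanifolds, called cells. Its dimension is the largest dimension of a cell. The frontier $\overline M\setminus M$ of a nonempty definable set $M$ has smaller dimension than $M$.
2. A definable subset of an affine space $H$ is thin if and only if its dimension is below $\dim H$. Thin sets are nowhere dense. A definable function on $H$ is continuous on a dense open set.
3. If $Z\subseteq H\times H'$ is thin, then the fibre $Z_x$ is thin for all $x$ outside a thin subset of $H$.
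4. Consider a definable family of nonempty compact subsets of a ball, each of dimension at most $s$. Every Hausdorff limit of members is definable and has dimension at most $s$.

**Lemma 8.** *Let $(g_\pi)_{\pi\in P}$ be finitely many affine contractions of an affine space $H$ with a common invertible linear part $\Lambda$. Let $K$ be their attractor, the nonempty compact set with $K=\bigcup_\pi g_\pi(K)$. Suppose $K$ affinely spans $H$.*

*(a) No thin set contains $K$.*

*(b) Let $Z$ be closed and thin, and let $\mathbb B$ be a closed ball that every $g_\pi$ maps into itself. There are $C$ and $\gamma<1$ such that, for every invertible affine $\psi:H\to H$, a composition $g$ of $k$ independent uniformly chosen maps satisfies*

$$\Pr[\psi(g(\mathbb B))\cap Z\ne\emptyset]\le C\gamma^k.$$

*Proof.* (a) A *cylinder* is a set $g(K)$, where $g$ is a composition of the maps. Every nonempty relatively open subset of $K$ contains a cylinder. Choose a definable set containing $K$ of least dimension $s$. Cylinders are affine copies of $K$, so no definable set of smaller dimension contains a cylinder.

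Partition the chosen set into cells. Some point of $K$ lies in no cell's frontier, so a single cell contains a relative neighbourhood of it in $K$, and hence a cylinder. Pulling back gives an $s$-dimensional definable $C^1$ manifold $M\supseteq K$.

Let $g$ be a composition of length $k$. Both $M$ and $g^{-1}(M)$ contain $K$. Consider the common points at which their tangent spaces differ. This set has dimension below $s$, because an $s$-dimensional cell inside it would share its tangent spaces with both manifolds. Its intersection with $K$ is relatively open, and therefore empty. Thus

$$T_{g(z)}M=\Lambda^kT_zM\qquad(z\in K).$$

Fix $z$. For each $k$, the points $g(z)$ have a common tangent space, and these points approximate every point of $K$ as $k\to\infty$. By continuity, the tangent space is a constant $T$ on $K$.

Each cell of $\{z\in M:T_zM=T\}$ is connected and tangent to $T$, so it lies in one coset of $T$. Finitely many cosets therefore cover $K$, and one of them contains a cylinder. Cylinders span $H$, so $s=\dim T=\dim H$.

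(b) We claim there is an $m$ such that, for every $\psi$, some composition $g$ of length $m$ has $\psi(g(\mathbb B))\cap Z=\emptyset$. Otherwise, for each $m$, some set $\psi_m^{-1}(Z)\cap\mathbb B$ meets $g(\mathbb B)$ for every $g$ of length $m$. A subsequence of these sets has a Hausdorff limit. The limit contains $K$ and is thin by Fact 7(4), contradicting (a).

Now reveal the random composition from the outermost map inward, $m$ maps at a time. By the claim, each group makes the image of $\mathbb B$ miss $Z$ with conditional probability at least $|P|^{-m}$. Later maps only shrink the image. ∎

### A.2 The Rank of an Alphabet

Assume that all gates of the layer are nonnegative, and let $\emptyset\ne X\subseteq Y$. With respect to $X$, a unit is

- *erased* if some letter of $X$ gives it gate 0;
- *additive* if all letters of $X$ give it gate 1;
- *scaling* otherwise.

For $w\in X^*$, define a vector $\ell(w)$ indexed by the units that are not erased. On an additive unit, it is the increment of $f_w$. On a scaling unit, it is the logarithm of the gate of $f_w$. Then $\ell(ww')=\ell(w)+\ell(w')$. Let $V_X$ be the span of these vectors.

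Restrict the maps to the scaling units, and let $H_X$ be the smallest nonempty affine subspace invariant under $X$. To see that it exists, choose letter counts avoiding finitely many hyperplanes. This gives a word containing every letter of $X$ whose gate differs from 1 on every scaling unit. Its unique fixed point lies in every nonempty invariant affine subspace. Put

$$r(X)=5\,\#\text{erased}+2\,\#\text{scaling}+\dim V_X+\dim H_X .$$

**Lemma 9.** *We have $0\le r(X)\le5d$. If $X\subseteq X'$, then $r(X)\le r(X')$. Equality holds exactly when $X$ and $X'$ have the same classification of units and the same spaces $V$ and $H$.*

*Proof.* Each unit accounts for at most 5. In passing to $X'$, let $n_1$ units change from additive to scaling, $n_2$ from additive to erased, and $n_3$ from scaling to erased. The first two terms increase by $2n_1+5n_2+3n_3$.

Projecting onto the units that keep their class gives $\dim V_{X'}\ge\dim V_X-n_1-n_2-n_3$. The projection of $H_{X'}$ onto the units that are scaling for both alphabets is $X$-invariant, so its preimage contains $H_X$. Hence $\dim H_{X'}\ge\dim H_X-n_3$.

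Altogether, $r(X')-r(X)\ge n_1+4n_2+n_3$. If no unit changes class, then $V_X\subseteq V_{X'}$ and $H_X\subseteq H_{X'}$, which gives the equality case. ∎

### A.3 Removing a Layer

**Lemma 10.** *Suppose a layer has nonnegative gates and $r(X)=r(Y)$. There are $u,s\in X^*$ such that, on every input $u\,\sigma_1s\,\sigma_2s\cdots$ with $\sigma_i\in Y$, the output during $\sigma_is$ depends only on $\sigma_i$.*

*Proof.* Write $V$ and $H$ for the common spaces.

*Step 1: make all letters act alike.* Choose $g\in X^+$ containing every letter of $X$, with $\ell(g)$ nonzero on each scaling unit. Replace $g$ by a power so that, on these units, $\ell(\sigma g)$ has the same signs as $\ell(g)$ for all $\sigma\in Y$.

Pass to the alphabets $\{g\}\cup Xg$ and $\{g\}\cup Yg$, with initial state $f_g(h_0)$. The erased units now have fixed values before every letter, so we delete them. The spaces $V$ and $H$ are unchanged, because $\ell(\sigma)=\ell(\sigma g)-\ell(g)$ and $f_\sigma=f_g^{-1}\circ f_{\sigma g}$. If $u',s'$ work for the new alphabets, then $gu',gs'$ work for the old ones.

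We may therefore assume that each unit is additive, or contracted by every letter, or expanded by every letter. Let $H^-$ and $H^+$ be the projections of $H$ onto the contracted and expanded units. Both are $Y$-invariant. Neither has a smaller nonempty $X$-invariant affine subspace, since its preimage in $H$ would be invariant.

*Step 2: describe the outputs at large times.* Fix points $y_0\in H^-$ and $x_0\in H^+$. Restricting the maps to the relevant units, set

$$y(w)=f_w(y_0)\in H^-,\qquad x(w)=f_w^{-1}(x_0)\in H^+ .$$

The state after $w\in Y^*$ is $F(\ell(w),x(w),y(w))$, where

$$F(\ell,x,y)=\begin{cases}h_0+\ell&\text{on additive units,}\\ y+\exp(\ell)\circ(h_0-y_0)&\text{on contracted units,}\\ x_0+\exp(\ell)\circ(h_0-x)&\text{on expanded units.}\end{cases}$$

Let $\chi(\ell,x,y)$ be the tuple of outputs $(o_\sigma)_{\sigma\in Y}$ at this state. It is definable and finite-valued. Call $(\theta,x,y)\in V\times H^+\times H^-$ *regular* if there are a neighbourhood and a $t_0$ such that $\chi(t\theta',x',y')$ takes a single value for all $t\ge t_0$ and all $(\theta',x',y')$ in the neighbourhood.

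The set $Z$ of irregular points is closed and definable, and we claim it is thin. By Fact 7(1), the function $t\mapsto\chi(t\theta,x,y)$ is eventually constant. Its final value, and the infimum of the times $t_0\ge0$ after which it is constant, are definable functions of $(\theta,x,y)$. Both are continuous on a dense open set, and every point of that set is regular.

*Step 3: choose a direction.* The positive rational combinations of the vectors $\ell(\sigma)$, $\sigma\in X$, are dense in an open subset of $V$. Regularity is unchanged when $\theta$ is multiplied by a positive number. By Fact 7(3), we can therefore choose positive integers $n_\sigma$ so that $\theta=\sum_{\sigma\in X}n_\sigma\ell(\sigma)$ has two properties:

- the fibre $Z_\theta$ is thin;
- $\theta_i\ne\theta_j$ whenever scaling units $i,j$ have different gates on some letter of $X$.

Let $P$ be the set of words with exactly $n_\sigma$ occurrences of each $\sigma\in X$. On the scaling units, all of them have gate $\Lambda=\exp(\theta)$.

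We claim that $H^\pm$ has no smaller nonempty $P$-invariant affine subspace $H'$. The direction space $U$ of $H'$ is invariant under $\Lambda$. By the second property, each $\alpha_\sigma$ with $\sigma\in X$ is a polynomial in $\Lambda$, so $f_\sigma$ acts on the quotient by $U$. There, all $f_\pi$ with $\pi\in P$ coincide, since they share a linear part and fix the point $H'$. This is their only fixed point, as $\Lambda$ has no eigenvalue 1.

For distinct $\sigma,\tau\in X$, the set $P$ contains words $\sigma\tau v$ and $\tau\sigma v$. Cancelling $f_v$ shows that $f_\sigma$ and $f_\tau$ commute on the quotient. Each $f_\sigma$ thus commutes with $f_\pi$ and preserves its fixed point. So $H'$ is $X$-invariant and equals $H^\pm$.

The affine hull of an attractor is invariant. Hence Lemma 8 applies to the maps $f_\pi$ on $H^-$ and to the maps $f_\pi^{-1}$ on $H^+$.

*Step 4: choose a periodic word that avoids $Z$.* By Lemma 8(a) and Fact 7(3), the attractor in $H^+$ contains a point $x_*$ for which $Z'=Z_{\theta,x_*}\subseteq H^-$ is thin. Let $Z''$ be the union of the sets $f_v^{-1}(Z')$ over all prefixes $v$ of words in $P$, including the empty prefix. It is closed and thin. Let $\mathbb B\subseteq H^-$ be a closed ball containing $y_0$ that all letters of $Y$ map into itself.

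Choose $e=\pi_1\cdots\pi_k$ uniformly from $P^k$, and consider the sets

$$f_{e\pi_1\cdots\pi_i}(\mathbb B),\qquad f_{e\sigma\pi_1\cdots\pi_i}(\mathbb B)\qquad(0\le i\le k,\ \sigma\in Y).\tag{1}$$

If $i\ge k/2$, such a set lies in $f_{\pi_1\cdots\pi_i}(\mathbb B)$. Otherwise it lies in $\psi(f_{\pi_{i+1}\cdots\pi_k}(\mathbb B))$, where $\psi$ is $f_{\pi_1\cdots\pi_i}$ or $f_{\sigma\pi_1\cdots\pi_i}$ and is independent of $\pi_{i+1},\dots,\pi_k$. By Lemma 8(b), each set meets $Z''$ with probability at most $C\gamma^{k/2}$. There are $O(k)$ sets, so for large $k$ we can fix $e$ such that all of them miss $Z''$.

Let $E$ be the union of the images of the sets (1) under all prefixes of words in $P$. It is compact and misses $Z'$. Let $y_*\in\mathbb B$ be the fixed point of $f_e$. Then $f_v(y_*)\in E$ for every $\sigma\in Y$ and every prefix $v$ of $\sigma eee\cdots$.

*Step 5: pad.* Every point of $\{\theta\}\times\{x_*\}\times E$ is regular. By compactness, there are $\varepsilon>0$ and $t_0$ with the following property. For each $y\in E$, the value $\chi(t\theta',x',y')$ is the same for all $t\ge t_0$ and all $\theta',x',y'$ within $\varepsilon$ of $\theta,x_*,y$ respectively.

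The points $x(w)$ are bounded, and $x(u_0w)=f_{u_0}^{-1}(x(w))$. Since $x_*$ is in the attractor, some $u_0\in P^*$ puts $x(u_0w)$ within $\varepsilon$ of $x_*$ for every $w\in Y^*$. Set $u=u_0e^M$ and $s=e^M$, with $M$ large.

Consider $w=u\sigma_1s\cdots\sigma_{i-1}s\,v$, where $v$ is a prefix of $\sigma_is$. It consists of some number $t\ge iM$ of words from $P$, at most $i$ single letters, and one prefix of a word from $P$. Hence $t\ge t_0$ and $|\ell(w)/t-\theta|=O(1/M)<\varepsilon$, uniformly in $w$. The point $x(w)$ is within $\varepsilon$ of $x_*$. The text before $v$ ends in $e^M$, and $f_v$ does not increase distances on $H^-$, so $y(w)$ is within $\varepsilon$ of $f_v(y_*)\in E$.

Thus $\chi(\ell(w),x(w),y(w))$ depends only on $v$, as required. ∎

### A.4 Proof of Theorem 4

Treat the words $w_j$ as letters $j$, and induct on $L$. With no layers, the output is a function of the current letter. The letter 1 is a record at the start but not after the letter 2, so $N=1$.

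For $L\ge1$, replace each letter $j$ by $jj$. Records are still detected, at the first copy, and the first layer's gates become nonnegative. By Lemma 9, the rank $r(\{1,\dots,j\})$ is constant on an interval $k\le j\le m$ containing at least $N/(5d_1+1)$ indices.

Apply Lemma 10 with $X=\{1,\dots,k\}$ and $Y=\{1,\dots,m\}$. Feed $u$ and absorb it into the initial states. Then encode each $j\in[k,m]$ by $js$. The letters in $u$ and $s$ are at most $k$, so they do not affect whether the first letter of a block is a record. The first layer's output on a block depends only on $j$. Hence the other $L-1$ layers detect records among $m-k+1$ numbers, and the induction hypothesis applies. ∎

## B Records with Rounded States

A *template of order $N$* consists of an initial state for a stack of layers and a finite sequence of *slots*. Each slot is an $N$-tuple of input words. A *selection* picks one index per slot and feeds the chosen words in order. The template is *separating* if selections with different maximum indices end in different states. A *family* is a set of separating templates of one order, with uniformly bounded word lengths and unboundedly many slots.

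If Theorem 5 failed, the templates whose slots all equal $(w_1,\dots,w_N)$ would form a family for every $N$. It therefore suffices to prove the following.

**Lemma 11.** *For a fixed stable rounded stack, the orders of families are bounded.*

We use three operations on families.

**Regrouping.** Take a stretch of consecutive slots and cut it into windows of a fixed length. Fix a set $J$ of indices. In each window, choose for every $j\in J$ a selection with maximum $j$. The windows become the slots of a template of order $|J|$, with indices renumbered in order. Slots before the stretch receive index 1 and are absorbed into the initial state, and later slots are dropped. The new template is separating, because two colliding selections would extend, using index 1, to a collision in the old one.

**Finding recurring colours.** Colour the slots of a family with finitely many colours. Then there are a nonempty colour set $\mathcal C$, a length $g$, and arbitrarily long stretches in which every $g$ consecutive slots show exactly the colours in $\mathcal C$. Indeed, take $\mathcal C$ minimal such that arbitrarily long stretches use only its colours. Stretches using a proper subset then have bounded length. This is the argument of Brown (1971).

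**Balancing.** Suppose each word of each slot carries a vector from a finite subset of $\mathbb Z^r$. We can regroup to a family of order at least $N/(r+1)$ in which all words of any one slot have the same total vector.

To do so, colour slots by their tuples of vectors, and fix a recurring colour $(v_1,\dots,v_N)$. The affine hull of $v_1,\dots,v_j$ is constant on an interval $J=[k,m]$ with $|J|\ge N/(r+1)$. For $j\in J$, write $v_j=\sum_{i\le k}\lambda_iv_i$ with rational $\lambda_i$ summing to 1. For small rational $\varepsilon>0$,

$$\frac1k\sum_{i\le k}v_i=\varepsilon v_j+\sum_{i\le k}\Big(\frac1k-\varepsilon\lambda_i\Big)v_i$$

is a convex combination. Let $q$ be a common denominator of these weights over all $j\in J$. Each window of $qg$ slots contains $q$ slots of the fixed colour. Select indices in those $q$ slots in the displayed proportions, and index 1 elsewhere. The maximum is $j$, and the total does not depend on $j$.

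*Proof of Lemma 11.* We induct on the number of layers. With no layers there is one state, so $N=1$. Otherwise, let the first layer have width $d$ and finite input alphabet $\Gamma$. We will make its state at slot boundaries independent of the selection.

*Step 1.* Balance the vectors of letter counts, which divides the order by at most $|\Gamma|+1$. All words of a slot now have the same letter counts. Later regroupings preserve this.

*Step 2.* Call a unit *leaky* in a slot if it meets a gate of absolute value below 1 there. Colour slots by their sets of leaky units. Find recurring colours, and regroup by selecting $j$ throughout each window of $g$ slots. All slots now have the same leaky units.

*Step 3.* On any other unit, a word acts without rounding as $h\mapsto\pm h+\beta$, with $\beta\in\delta\mathbb Z$ bounded. The sign is the same for all words of a slot. Multiply $\beta/\delta$ by the product of the signs up to and including that slot, and balance the resulting vectors. This divides the order by at most $d+1$. At slot boundaries, the units that are not leaky are now independent of the selection.

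*Step 4.* Let $\lambda$ be the largest absolute value below 1 among the layer's gates, or 0 if there is none. Put $D=2\delta/(1-\lambda)$. Consider two runs of a unit on the same input, at distance $\Delta$. A gate $\pm1$ preserves $\Delta$. After any other gate, the new distance satisfies

$$\Delta'-D\le\lambda\Delta+2\delta-D=\lambda(\Delta-D).\tag{2}$$

Take as reference the run that selects index 1 everywhere. At a boundary, call a state *near* if its leaky units are within $D+\delta$ of the reference and its other units agree with the reference. There are at most $Q=\lceil2D/\delta+3\rceil^d$ near states. This number depends only on the layer.

Start in a near state and read any word of the next slot. The words of that slot have equal gate products and bounded lengths, so the distance from the reference is then bounded by a constant depending only on the family. By (2), a fixed number of further slots with index 1 makes the state near again. Regroup into windows of this form. Every word now maps near states to near states.

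*Step 5.* In each slot, a fraction at least $Q^{-Q}$ of the indices induce the same map on near states. Colour each slot by such a set of indices, and fix a recurring colour $J$. In each window, select $j\in J$ in one fixed slot of this colour and index 1 elsewhere.

The first layer's state at every boundary is now independent of the selection. Its output on each word of each slot is therefore a fixed word. These output words form a family for the remaining layers, which must do all the separating. We have divided the order by at most $(|\Gamma|+1)(d+1)Q^Q$, a constant depending only on the first layer. The induction hypothesis completes the proof. ∎

## C Proof of Theorem 6

### C.1 Lower Bound

Put $N=\lfloor(n-8d)/2\rfloor$. We may assume $N\ge1$. Treat the following words as letters:

$$X=\{a^{2j}b^{2j}:1\le j\le4d\},\qquad Y=X\cup\{b^{2j}a^{2j}:1\le j\le N\}.$$

On their concatenations the height stays in $[-2N,8d]$, so all prefixes are valid. We show that $r(X)=r(Y)$ in the first layer.

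A word with index $j$ has gate $(\alpha_a\circ\alpha_b)^{2j}\ge0$, so $X$ and $Y$ classify the units alike. On the units that are not erased, $f_{aa}$ and $f_{bb}$ have positive gates. There we define

$$\Phi_j=f_{bb}^{\,j}\circ f_{aa}^{\,j}\qquad(j\in\mathbb Z),$$

and define $\ell(\Phi_j)$ as for words. The word $a^{2j}b^{2j}$ acts as $\Phi_j$, and $b^{2j}a^{2j}$ acts as $\Phi_{-j}^{-1}$.

Consider a one-dimensional affine map with gate $\alpha>0$. As sequences in $j$, the coefficients of its $j$-th power lie in $\operatorname{span}\{1,\alpha^j\}$, or in $\operatorname{span}\{1,j\}$ if $\alpha=1$. So each coordinate of $\Phi_j(x)$, for fixed $x$, lies in a shift-invariant space of sequences of dimension at most 4 that contains the constants. The same holds for each coordinate of $\ell(\Phi_j)$.

Any affine functional of $\Phi_j(x)$, or of $\ell(\Phi_j)$, thus lies in a shift-invariant space of two-sided sequences of dimension at most $4d$. The shift is invertible on that space. By Cayley–Hamilton, the sequence obeys a linear recurrence of order at most $4d$ that can be run in both directions. If it vanishes for $j=1,\dots,4d$, it vanishes on all of $\mathbb Z$.

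Apply this to the functionals that vanish on $V_X$, and, for $x\in H_X$, to those that vanish on $H_X$. We obtain $\ell(\Phi_j)\in V_X$ and $\Phi_j(H_X)=H_X$ for every $j\in\mathbb Z$. The same follows for the inverses, so $r(X)=r(Y)$.

Take $u,s\in X^*$ from Lemma 10. Feed $u$, and then encode $j\in\{1,\dots,N\}$ by $b^{2j}a^{2j}s$. The words $u$ and $s$ return to their starting height and never go below it. So the prefix ending at the bottom of $b^{2j}$ is in $\mathrm{Suff}_n$ exactly when $j$ is a record.

The first layer's output on each block depends only on $j$, so the remaining layers detect records. Theorem 4 gives $N\le(5d+1)^{L-1}$. Since $n\le2N+8d+1$, part (a) follows. ∎

### C.2 Upper Bound

Let $m_t=\max_{0\le i\le t}S_i$ and $m'_t=\max_{0\le i\le t}(-S_i)$. On valid prefixes both lie in $[0,n]$. The next symbol may be

- $a$ if and only if $S_t+m'_t<n$;
- $b$ if and only if $m_t-S_t<n$;
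- EOS if and only if $S_t=-m'_t$.

We describe how to compute $m_t$. The same construction for $-S_t$ runs in parallel.

Let $q=\lceil(n+1)^{1/(L-1)}\rceil$, and write numbers in $[0,n]$ with $L-1$ digits in base $q$. Let $[x]_i$ denote the leading $i$ digits of $x$, and put $v_t=\max(S_t,0)$. We maintain this invariant: the output of layer $i+1$ determines $S_t$, the digits $[m_t]_i$, and a flag saying whether $[m_t]_i\ne[m_{t-1}]_i$. For $i=0$, a counter with gate 1 suffices.

For $i\ge1$, say that position $t$ *hits* $k\in\{1,\dots,q-1\}$ if $[v_t]_{i-1}=[m_t]_{i-1}$ and the $i$-th digit of $v_t$ is $k$. The output of layer $i$ determines this. Layer $i+1$ has one unit $u_k$ for each $k$, initially 0:

- If the incoming flag is raised, set $u_k$ to 1 on a hit of $k$ and to 0 otherwise.
- If it is not, apply $u_k\mapsto u_k/2+1$ on a hit of $k$, and leave $u_k$ unchanged otherwise.

Count the hits of $k$ since $[m_t]_{i-1}$ last changed, including the position of that change, or since the start if it has never changed. Then $u_k$ equals 0, equals 1, or lies in $[3/2,2]$, according as there were no hits, one hit, or more. Rounding preserves this when $p\ge1$.

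The $i$-th digit of $m_t$ is the largest $k$ with $u_k>0$, or 0 if there is none. The new flag is raised exactly when the incoming flag is raised, or when $t$ hits this largest $k$ and $u_k=1$. Units with gate 0 copy the incoming information, so the state determines everything in the invariant.

Each layer needs $2(q-1)$ digit units, five copying units, and one unit held at 1, for width $2q+4$. Take $\phi$ to be RMSNorm followed by rounding. On valid prefixes, every unit has absolute value at most $n$. Dividing by the output entry of the constant unit therefore recovers the state to within $1/10$, for a suitable $p=O(\log n)$. This is enough to decode the invariant. Finally, $A$ and $B$ are prescribed on only finitely many inputs, so they can be chosen smooth. This proves part (b).

Part (a) implies $n\le4(5d+1)^{L-1}$, and hence $d\ge n^{1/(L-1)}/24$. The width in part (b) is at most $10\,n^{1/(L-1)}$. ∎
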